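# Θ(m log\* m) Cores Are Necessary and Sufficient for Online Scheduling of Work-Limited Malleable Jobs at a Fixed Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many cores a parallel real-time system needs when future jobs are unknown. We consider preemptive, migratory, malleable jobs with hard deadlines and work-limited (concave) speedups, whose parameters are revealed on arrival. Suppose that the jobs are feasible offline on $m$ cores at a fixed homogeneous frequency. We first show that, in the worst case, an online scheduler at that frequency needs $\Omega(m\log^* m)$ cores. This holds even for randomized schedulers and laminar job windows. We then give a deterministic algorithm that uses $O(m\log^* m)$ cores. If the online frequency is higher by a factor $1+\varepsilon\le 2$, the optimal number of cores is $\Theta(m(1+\log^*\min\{m,1/\varepsilon\}))$. When each active core at frequency $f$ dissipates $f^\alpha$, with $\alpha\ge2$, and the configuration is fixed before runtime, the worst-case power overhead of online scheduling is $\Theta(1+\log^*\min\{m,\alpha\})$.

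## I. Introduction

A multicore platform can save power by running more cores at a lower frequency. Fisher, Goossens, Hettiarachchi and Paolillo [1] studied this exchange for malleable real-time jobs with work-limited speedups. For implicit-deadline sporadic tasks, they compute the best frequency and number of active cores before runtime. Their setting has an optimal online scheduler, the canonical schedule of [2], so ignorance of future arrivals costs nothing.

For general deadlines no optimal online scheduler exists, even without parallelism [3]. The designer must then add frequency or cores. Power grows steeply with the former and about linearly with the latter. This raises the question of whether a constant factor more cores always suffices at the offline frequency.

We prove that for work-limited malleable jobs it does not, and that the right factor is the iterated logarithm $\log^* m$ of the offline number of cores. The lower bound is caused by parallelism: it uses laminar windows, on which sequential jobs need only a constant factor [4]. We also determine how the factor falls when the frequency is raised, and what this means for power.

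## II. Related Work

Work-limited parallelism is due to Collette, Cucu and Goossens [2]. Online scheduling with speedup curves has been studied extensively for response time, e.g., by Edmonds [5]. Wu and Loiseau [6] treat deadlines for jobs whose speedup is linear up to a bound.

For sequential jobs our problem is *online machine minimization*. Phillips, Stein, Torng and Wein [3] proved a lower bound of $5/4$ on the factor, and an upper bound logarithmic in the ratio of job sizes. Chen, Megow and Schewior [4] obtained $O(\log m)$ in general and $O(1)$ for laminar windows. Im, Moseley, Pruhs and Stein [7] obtained $O(\log\log m)$. At speed $1+\varepsilon$ they obtained $O(\log\log(1/\varepsilon))$, improving on Lam and To [8]. These are the best published bounds we know of; see also [9]. Our upper bound improves both bounds of [7] and holds for malleable jobs. We know of no earlier superconstant lower bound in our model.

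Our algorithm uses several known tools. The budget scheduler of Section V-A and the argument behind Property 3 come from [4]. Grouping by relative laxity, and using that scheduler for the tightest group, come from [7]. Property 2 is a form of the Hardy–Littlewood maximal inequality, and a discrete factor-two version is used for scheduling in [9]. Property 4 is a standard busy-interval argument, as in [10]. We prove the versions we need. The lower-bound construction, the reduction from malleable jobs to threads, and the estimate for tower-sized laxity classes are new.

## III. Models

### A. Parallel Job Model

A job $J$ has an arrival time $A_J$, a relative deadline $D_J>0$, an execution requirement $E_J>0$ and a speedup function $\gamma_J$ on the nonnegative integers. Its *window* is $I_J=[A_J,A_J+D_J)$. We drop the subscript when the job is clear.

**Definition 1 (Work-limited job).** A job is *work-limited* if $\gamma(0)=0$, $\gamma(1)>0$, and the increments $\delta_q=\gamma(q)-\gamma(q-1)$ satisfy $\delta_1\ge\delta_2\ge\dots\ge0$.

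All jobs in this paper are work-limited. A finite speedup vector is extended by repeating its last entry. A sequential job has $\gamma(x)=\min\{x,1\}$. The model of [1] also requires speedups to be strictly increasing and strictly sub-linear. Our algorithm does not need this, and the construction behind Theorem 2 satisfies it.

A family of windows is *laminar* if any two are disjoint or nested. We write $|T|$ for the measure of a set $T$ of times.

### B. Power/Processor Model

Time is continuous. All cores run at one frequency $f$. As in [1], the frequency and the number $k$ of active cores are selected before runtime, and the platform dissipates power $P(f,k)$.

Jobs are malleable, and preemption and migration are free. A schedule gives job $J$ a piecewise-constant number $x_J(t)$ of cores, zero outside $I_J$, with $\sum_Jx_J(t)\le k$. The job meets its deadline if
$$f\int_{I_J}\gamma_J(x_J(t))\,dt\ \ge\ E_J.$$
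Cores given to a finished job idle. A job set is *feasible* if some schedule meets all deadlines. By rescaling execution requirements, we take the offline frequency to be $1$.

### C. Online Scheduling

An online algorithm learns all parameters of a job when it arrives.

**Definition 2 (Core factor).** For an integer $m\ge1$ and $0\le\varepsilon\le1$, let $C(m,\varepsilon)$ be the least ratio $M/m$ with the following property. Some deterministic online algorithm, given $m$ and $\varepsilon$ and using $M$ cores at frequency $1+\varepsilon$, meets all deadlines of every finite job set that is feasible on $m$ cores at frequency $1$.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$. Let $\log^*x$ be the least $i\ge 0$ with $\operatorname{tow}(i)\ge x$. Logarithms are binary, and $1/0=\infty$.

**Theorem 1.** *Let $m\ge1$, $0\le\varepsilon\le1$ and $L=\log^*\min\{m,1/\varepsilon\}$. Then*
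$$\max\Big\{\frac12,\ \frac{L-7}{320}\Big\}\ \le\ C(m,\varepsilon)\ \le\ 29L+2400.$$

Section IV proves the lower bound and Section V the upper bound. We have not optimized the constants.

## IV. Necessity of Extra Cores for Malleable Jobs

We use jobs that can run at a ladder of widths, each $B$ times the previous one. Such a job faces a sequence of ever longer busy phases. It can afford to drop a rung during the busy times of only a few phases. The offline schedule knows which phase is last and drops a rung there. The online scheduler does not know this, and the adversary stops at the first phase in which it stays high. Nesting these jobs makes the differences add up.

### A. Adversaries

Fix integers $B\ge2$ and $u\ge1$, and a real $\varepsilon\ge0$. The scheduler runs at frequency $1+\varepsilon$ and may use any number of cores.

**Definition 3 (Adversary).** An *adversary* is a rule that releases jobs during a given interval $H$, depending on the allocations made so far to its jobs. The *peak* of a run is a subset of $H$ of measure $|H|/R$ on which the total allocation to these jobs has the largest possible average. The adversary has *type* $(\mu,h,R)$ if:

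1. Only finitely many job sets can result. Each has laminar windows inside $H$ and is feasible on $\mu$ cores at frequency $1$.
2. Whenever all its jobs meet their deadlines, their average total allocation on the peak is at least $h$.

Scaling times and execution requirements by a common factor moves an adversary to any other interval without changing its type.

**Property 1.** *Let $R\ge\max\{B,16\}$ be an integer and let $R'=2^{2^{2^{2^R}}}$. Suppose that $\mu\ge2u$, that $B^{10R+1}$ divides $u$, and that $\varepsilon R'\le1$. If there is an adversary of type $(\mu,h,R)$, then there is one of type*
$$\Big(\mu+\frac{2u}B,\ \ h+\frac u8,\ \ R'\Big).$$

*Proof.* Call a run of the given adversary on an interval of length $1$ a *slot*. Put
$$g=10R,\qquad N=B^g,\qquad \eta=\frac1{2gN},\qquad c_i=\frac{u}{B^{g+1-i}}\quad(0\le i\le g).$$
The $c_i$ are integers, with $Nc_1=u$ and $c_g=u/B$. Define
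$$\Lambda_0=1,\qquad \sigma_n=4gN\Lambda_{n-1},\qquad \Lambda_n=\sigma_n^{\,g+1}.$$

*Construction.* For $0\le n\le N$ we define a procedure $\mathcal G_n$ on an interval of length $\Lambda_n$. The new adversary is $\mathcal G_N$.

If $nc_1<c_g$, then $\mathcal G_n$ runs one slot and does nothing else.

Otherwise, write $\sigma=\sigma_n$. The procedure first releases a *ladder job*. Its window is the whole interval, and
$$\gamma(x)=\sum_{i=1}^g\sigma^{-i}\min\{1,x/c_i\},\qquad E=\gamma(c_g)\Lambda_n-4.$$
This job is work-limited, $\gamma\le1$, and $E>0$. Define its *loss rate* by
$$\psi(x)=\gamma(c_g)-\gamma(x)=\sum_{i=1}^g\sigma^{-i}(1-x/c_i)^+.$$
At frequency $1$ the job meets its deadline exactly when $\int\psi(x(t))\,dt\le4$, the integral being over its window.

The procedure then runs consecutive *phases* $i=1,2,\dots$. In phase $i$ it runs copies of $\mathcal G_{n-c_i/c_1}$ back to back, until the completed copies of this phase contain at least $\sigma^i$ slots. Let $X_i$ be the union of the peaks of these slots. Phase $i$ is *final* if the ladder job received at least $c_i/2$ cores on average over $X_i$, or if $i=g$. Nothing is released after the final phase, whose index we denote by $i^*$.

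*Step 1: sizes.* A copy lasts at most $\Lambda_{n-1}$ and contains between $1$ and $\Lambda_{n-1}$ slots. Hence the number $z_i$ of slots in phase $i$ satisfies
$$\sigma^i\le z_i\le2\sigma^i,\tag{1}$$
and the phase lasts at most $\sigma^i\Lambda_{n-1}$. For $i\le g+1$, the total duration of the phases before phase $i$ is therefore at most
$$2\sigma^{i-1}\Lambda_{n-1}=\eta\,\sigma^i.\tag{2}$$
Taking $i=g+1$ shows that all phases fit in the interval. By induction, the windows are laminar and only finitely many job sets can result.

Call a slot *stale* in a run of $\mathcal G_n$ if it lies in a non-final phase of some ladder job released by that run, at any depth of the recursion. At most a fraction $n\eta$ of the slots are stale. Indeed, by (1) and (2), the non-final phases of the outermost job hold at most $\eta z_{i^*}$ slots. By induction, at most a fraction $(n-1)\eta$ of the slots of each copy are stale in that copy. In particular, the stale fraction never exceeds $N\eta=1/(2g)$.

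*Step 2: the offline schedule.* Consider a completed run of $\mathcal G_N$ and a ladder job $J$. Call a slot in phase $i$ of $J$ *cheap for $J$* if phase $i$ is final, or if the slot is stale in the copy that contains it. During phase $i$, give $J$ exactly $c_{i-1}$ cores in its cheap slots and $c_i$ cores at all other times. After its final phase, give it $c_g$ cores.

Then $J$ has fewer than $c_i$ cores only in phases before phase $i$ and in cheap slots of phase $i$. A non-final phase $i$ has at most $z_i/(2g)\le\sigma^i/g$ cheap slots. The final phase has at most $2\sigma^{i^*}$. Together with (2), this gives
$$\int\psi(x(t))\,dt\ \le\ \sum_{i=1}^g\sigma^{-i}\,\big|\{t\in I_J:x(t)<c_i\}\big|\ \le\ g\eta+g\cdot\frac1g+2\ \le\ 4.$$
So $J$ meets its deadline.

We now count the cores used at a time $t$. The ladder jobs whose windows contain $t$ form a nested chain, and all except possibly the innermost are in a phase. A job in phase $i$ lowers the index of the procedure by $c_i/c_1$. Indices start at $N$ and stay nonnegative. So the values $c_i$ of the current phases sum to at most $Nc_1=u$.

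If $t$ lies in no slot, at most $u+c_g\le\mu$ cores are used.

If $t$ lies in a slot, that slot is cheap for all jobs of the chain but at most one. The only possible exception is the innermost job that is in a non-final phase. Jobs inside it are in their final phases, and for jobs outside it the slot is stale in its copy. Since $c_{i-1}=c_i/B$, the ladder jobs use at most $u/B+c_g=2u/B$ cores. The slot's own jobs need at most $\mu$ more. Thus the whole job set is feasible on $\mu+2u/B$ cores.

*Step 3: the online schedule.* Suppose that the scheduler meets all deadlines. For a ladder job we have $(1+\varepsilon)\int\gamma(x)\ge E$ and $\gamma\le1$. Hence
$$\int\psi(x(t))\,dt\ \le\ 4+\varepsilon\Lambda_n\ \le\ 5,\tag{3}$$
where we used $\Lambda_N\le R'$, which is proved in Step 4.

If the job receives fewer than $c_i/2$ cores on average over $X_i$, then
$$\int_{X_i}\psi(x(t))\,dt\ >\ \sigma^{-i}\,\frac{|X_i|}2\ =\ \frac{\sigma^{-i}z_i}{2R}\ \ge\ \frac1{2R}.$$
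By (3), this cannot happen in all $g=10R$ phases. So the job receives at least $c_{i^*}/2$ cores on average over $X_{i^*}$.

We claim that in a run of $\mathcal G_n$, the total allocation to the jobs of that run, averaged over the peaks of all its slots, is at least
$$h+\frac{nc_1-c_g}4.\tag{4}$$
If $nc_1<c_g$, this follows from the type of the given adversary. Otherwise, by induction and because $c_i\le c_{i^*}$ in every phase, the jobs of the copies contribute at least $h+(nc_1-c_{i^*}-c_g)/4$. The final phase holds at least half of the slots, so the outermost ladder job contributes at least $c_{i^*}/4$. This proves (4).

For $n=N$, the value (4) is at least $h+u/8$. It is an average over a set of measure at least $1/R$ in an interval of length $\Lambda_N$. Passing to the best subset of a smaller measure cannot lower the average. It remains to show that $R\Lambda_N\le R'$.

*Step 4: growth.* Let $w=\log(4gN)$. From $\log\Lambda_n=(g+1)(\log\Lambda_{n-1}+w)$ we get
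$$\log\Lambda_n+2w\le(g+1)(\log\Lambda_{n-1}+2w).$$
Hence $\log\Lambda_N\le2w(g+1)^N$. Since $N\ge2^g\ge2^{160}$, we have $g+1\le N$, $2w\le N/2$ and $\log R\le N$. So
$$\log(R\Lambda_N)\le N^{N+1}\le2^{N^2}.$$
Finally, $N^2=B^{20R}\le2^{20R^2}\le2^{2^R}$ because $R\ge\max\{B,16\}$. Therefore $R\Lambda_N\le R'$. ∎

The last estimate also shows that $B^{10R+1}\le R'$.

### B. The Lower Bound

**Theorem 2.** *Let $B\ge2$ be an integer and let $\min\{m,1/\varepsilon\}\ge\operatorname{tow}(5B+2)$. Consider an online algorithm with fewer than $Bm/64$ cores at frequency $1+\varepsilon$.*

1. *If it is deterministic, it misses a deadline on some job set that is feasible on $m$ cores at frequency $1$.*
2. *If it is randomized, then for every $p<1$ it misses a deadline with probability at least $p$ on some fixed job set of that kind.*

*In both cases the windows can be taken laminar, and the speedups strictly increasing and strictly concave.*

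*Proof.* Let $R_k=\operatorname{tow}(B+1+4k)$ for $0\le k\le B$, and let $\varepsilon'=1/R_B>\varepsilon$. The number $Q=B^{10R_{B-1}+1}$ satisfies $Q\le R_B\le m/4$. Choose a multiple $u$ of $Q$ with $m/8\le u\le m/4$.

The adversary that releases nothing has type $(2u,0,R_0)$. Apply Property 1 $B$ times, with $\varepsilon'$ in place of $\varepsilon$. This yields an adversary of type $(4u,Bu/8,R_B)$. Its job sets are feasible on $m$ cores, and meeting their deadlines against it at frequency $1+\varepsilon'$ takes at least $Bm/64$ cores.

Choose $\theta>0$ with $(1+\varepsilon)(1+\theta)\le1+\varepsilon'$, and replace each speedup function by
$$\tilde\gamma(x)=\gamma(x)+\theta\gamma(1)(1-2^{-x}).$$
This function is strictly increasing and strictly concave, and $\gamma\le\tilde\gamma\le(1+\theta)\gamma$ on the nonnegative integers. Offline feasibility is preserved. An allocation that completes a modified job at frequency $1+\varepsilon$ completes the original job at frequency $1+\varepsilon'$. This proves part 1, with all job sets drawn from one finite family $\mathcal I$.

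For part 2, place $r$ independent, uniformly random members of $\mathcal I$ in consecutive disjoint intervals. Fix the algorithm's random bits and the earlier members. By part 1, at least one choice of the next member causes a miss. So all deadlines are met with probability at most $(1-1/|\mathcal I|)^r$. Take $r$ large and fix the worst sequence. ∎

If $L\ge13$, then $B=\lfloor(L-3)/5\rfloor$ satisfies the hypothesis of Theorem 2, which gives $C(m,\varepsilon)\ge(L-7)/320$. Also, $m$ sequential jobs with a common window and $E=D$ force $M(1+\varepsilon)\ge m$. So $C(m,\varepsilon)\ge1/2$, which covers $L\le12$. This proves the lower bound of Theorem 1.

## V. An Asymptotically Optimal Online Algorithm

We split malleable jobs into sequential threads with fixed laxities. We then group the threads into $O(1+L)$ classes and show that each class needs only $O(m)$ cores.

### A. Background

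An *item* $j$ consists of a window $I_j$ and a laxity $\ell_j\ge0$. It is *served* if it holds one core throughout $I_j$, except for a total time of at most $\ell_j$.

Order items by $\prec$, with later arrivals first. Break ties by earlier deadline and then by a fixed rule. In a laminar family, if $j\prec j'$ and their windows meet, then $I_j\subseteq I_{j'}$.

> **Algorithm 1: budget$(M)$, from [4].**
> Each item $j$ starts with $M$ budgets, each of size $\ell_j/M$.
> At time $t$, set $i\leftarrow1$ and scan the items with $t\in I_j$ in the order $\prec$:
> - If the $i$-th budget of $j$ is positive, then $j$ waits and that budget decreases at rate $1$.
> - Otherwise $j$ runs on core $i$, and $i\leftarrow i+1$.
>
> The algorithm *fails* as soon as it assigns an item to core $M$.

The assignment changes only at arrivals, at deadlines and when a budget becomes empty. If the algorithm never fails, it serves every item.

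Below, $T$ denotes a finite union of bounded intervals with $|T|>0$.

**Property 2.** *For every $T$ and $Z>1$ there is an open set $U$ with $|U|\le2Z|T|$ such that every bounded interval $I$ satisfies*
$$|U\cap I|\ \ge\ \min\{|I|,\ Z|T\cap I|\}.$$

*Proof.* Let $U$ be the union of all bounded open intervals $H$ with $|T\cap H|>|H|/Z$. A compact subset of $U$ has a minimal finite cover by such intervals. No point lies in three intervals of a minimal cover, so their total length is at most $2Z|T|$. Hence $|U|\le2Z|T|$.

We may assume that $I$ is open and not contained in $U$. Then each component $H$ of $U\cap I$ has an endpoint outside $U$. It follows that $|T\cap H|\le|H|/Z$, since otherwise a slight enlargement of $H$ would put that endpoint in $U$. The interior of $T$ lies in $U$, so summing over the components gives $|T\cap I|\le|U\cap I|/Z$. ∎

### B. Schedulability Criteria

**Definition 4 (Load).** For a finite set $\mathcal S$ of items and $\beta>0$, let
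$$\lambda_\beta(\mathcal S)=\sup_T\ \frac1{|T|}\sum_{j\in\mathcal S:\ |T\cap I_j|\ge\beta\ell_j}|T\cap I_j|.$$

The load is nonincreasing in $\beta$.

**Property 3.** *Algorithm 1 serves $\mathcal S$ if $M>\lambda_{1/M}(\mathcal S)$. If the windows are laminar, it also serves $\mathcal S$ if $M>2\lambda_{1/2}(\mathcal S)$.*

*Proof.* Suppose that it fails at time $t^*$. Define sets $G_M,\dots,G_1$ in this order. Put $j$ in $G_i$ if there are a time $t_j\le t^*$ and items $j\prec j_{i+1}\prec\dots\prec j_M$ such that:

- the $i$-th budget of $j$ is empty at time $t_j$;
- $j_k\in G_k$ for every $k>i$;
- $t_j$ lies in the windows of $j$ and of all the $j_k$.

Let $W(j,i)$ be the set of times before $t^*$ at which the $i$-th budget of $j$ decreases. For $j\in G_i$ it has measure $\ell_j/M$.

By downward induction on $i$, the item assigned to core $i$ at time $t^*$ belongs to $G_i$. Choose a nonempty interval $[t^*,t^{**})$ inside the windows of these $M$ items. Let $T$ be the union of this interval and all sets $W(j,i)$ with $j\in G_i$.

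Take $t\in W(j,i)$ with $j\in G_i$. Then $t\le t_j$, and $j_{i+1},\dots,j_M$ arrive no later than $j$. So their windows contain $t$. At time $t$, cores $1,\dots,i-1$ run items $j_1\prec\dots\prec j_{i-1}\prec j$. Downward induction on $k$ now gives:

(∗) For every $k<i$, the item on core $k$ at time $t$ belongs to $G_k$.

Thus every time in $T$ lies in the windows of $M$ distinct items, one from each $G_i$. Each of these has $|T\cap I_j|\ge\ell_j/M$. Therefore $\lambda_{1/M}(\mathcal S)\ge M$, which proves the first statement.

Now let the windows be laminar. Let $F_i$ consist of those $j\in G_i$ whose window meets the window of no $j'\in G_i$ with $j\prec j'$. The windows of $F_i$ are pairwise disjoint and cover $T$. The sets $F_i$ are pairwise disjoint too, because for $k>i$ every item of $G_i$ overlaps a $\prec$-later item of $G_k$.

We claim that the sets $W(j,i)$ with $j\in F_i$ are pairwise disjoint. For equal $i$ this follows from the disjointness of the windows. Suppose that $t\in W(j,i)\cap W(j',k)$ with $j\in F_i$, $j'\in F_k$ and $i<k$. By (∗) applied to $j'$, the item on core $i$ at time $t$ belongs to $G_i$. It follows $j$ in the scan, since $j$ waited while the counter was $i$. This contradicts $j\in F_i$.

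For $F=\bigcup_iF_i$ we conclude that
$$\sum_{j\in F}\ell_j\ \le\ M|T|\ =\ \sum_{j\in F}|T\cap I_j|.$$
Items with $|T\cap I_j|<\ell_j/2$ contribute at most $M|T|/2$ to the last sum. Hence $\lambda_{1/2}(\mathcal S)\ge M/2$. ∎

**Property 4.** *Consider sequential jobs with processing times $p_J\le D_J/2$. Suppose that, for every interval $H$, the jobs with windows inside $H$ have total processing time at most $m|H|$. Then Earliest Deadline First (EDF) on $M>12m$ cores meets all deadlines.*

*Proof.* Let $d$ be the earliest missed deadline. Delete the jobs with later deadlines, which does not affect the others. Call a time *busy* if all $M$ cores are working. More than half of the window of a job that misses $d$ is busy. Let $t_0<d$ be the least real number such that at least a quarter of $[t_0,d)$ is busy.

Consider a job with $A<t_0$ that runs after $t_0$. By the choice of $t_0$, less than a quarter of $[A,t_0)$ is busy. The job runs at all other times of that interval, so
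$$\tfrac34(t_0-A)<p\le\tfrac12(d-A).$$
This gives $d-A<3(d-t_0)$. Hence all work done in $[t_0,d)$ belongs to jobs whose windows lie in one interval of length $3(d-t_0)$. Therefore $M/4\le3m$, a contradiction. ∎

### C. Algorithm Description

A job is *light* if $E\le\gamma(1)D/2$, and *heavy* otherwise. For a heavy job, define
$$a=\min\{k:\gamma(k)D\ge E\},\qquad S=\gamma(2a)D-E.$$
Thus $a$ is the least constant number of cores that completes the job, as in the canonical schedule, and $S$ is the spare work on twice as many cores.

We replace a heavy job by $2a$ *threads*. Thread $q\in\{1,\dots,2a\}$ is an item with window $I_J$ and laxity
$$\ell_q=\min\Big\{\frac D2,\ \max\Big\{\frac S{2a\delta_q},\ \frac{\varepsilon D}2\Big\}\Big\},\tag{5}$$
where $\ell_q=D/2$ if $\delta_q=0$. Its *relative laxity* is $\rho=\ell_q/D$.

Let $K_0=64$ and $K_{i+1}=2^{K_i/8}$. Let $s$ be the least $i\ge1$ with $K_i>m$. The *class* of a thread is the least $i<s$ with $\rho>2^{-K_i}$, or $s$ if there is no such $i$. Thus
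$$\rho\le K_i^{-8}\ \text{ in each class } i\ge1,\qquad \rho>2^{-K_i}\ \text{ in each class } i<s.\tag{6}$$

A thread of class $i<s$ with laxity $\ell$ is further cut into *pieces*. Let $v$ be the integer power of two with $\ell/8<v\le\ell/4$. Round both ends of the window inward to multiples of $v$. Partition what remains into maximal dyadic intervals, that is, intervals $[j2^k,(j+1)2^k)$ with integers $j,k$. Each of these becomes an item with laxity $\ell/(6K_i)$. Dyadic intervals are laminar.

> **Algorithm 2: malleable$(m,\varepsilon)$.**
> Run the following on disjoint pools of cores.
> 1. Treat light jobs as sequential jobs with processing time $E/\gamma(1)$. Schedule them by EDF on $13m$ cores.
> 2. Schedule the pieces of class $0$ by budget$(2369m)$.
> 3. For each $1\le i<s$ with $K_i\le1/\varepsilon$, schedule the pieces of class $i$ by budget$(29m)$.
> 4. Schedule the uncut threads of class $s$ by budget$(15m)$.
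>
> At each time, a heavy job runs on all cores held by its threads and their pieces.

The threads and pieces of a job are determined when it arrives, so the algorithm is online.

### D. An Example

Let $\varepsilon=0$. Take a job with $D=10$, $E=18$ and speedups $(1,\,1.8,\,2,\,2.1)$ on one to four cores. Then $a=2$, $S=3$, and the increments are $(1,\,0.8,\,0.2,\,0.1)$. Equation (5) gives the laxities $(0.75,\,0.9375,\,3.75,\,5)$. If the four threads are served, the job can complete at least $21-\sum_q\delta_q\ell_q=18.25$ units, however their waiting times overlap.

### E. Proof of Correctness

We first check that serving the items is enough.

**Property 5.** *If all pieces of a thread are served, so is the thread. If all threads of a heavy job are served, the job meets its deadline at frequency $1+\varepsilon$.*

*Proof.* Let the thread have class $i<s$, and write $K=K_i$. Rounding removes at most $2v\le\ell/2$ time. By (6), $D<2^{K+3}v$, so the pieces have at most $K+3$ different lengths. Each length occurs at most twice. There are thus at most $3K$ pieces, and they wait at most $\ell/2$ in total.

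If a set $Q$ of the job's threads is running, then $\gamma(|Q|)\ge\sum_{q\in Q}\delta_q$, because the increments are nonincreasing. For $\delta_q>0$, equation (5) and the inequality $(1+\varepsilon)(1-\varepsilon/2)\ge1$ give
$$(1+\varepsilon)\,\delta_q(D-\ell_q)\ \ge\ \delta_qD-\frac S{2a}.$$
This also holds for $\delta_q=0$. Summing over $q$, the job can complete at least $\gamma(2a)D-S=E$ units. ∎

Now fix a feasible offline schedule $(x_J)$ on $m$ cores at frequency $1$. Let
$$b_J=\frac1{D_J}\int_{I_J}x_J(t)\,dt\ \le\ m$$
be the average width of $J$ in it. These numbers are used only in the analysis. The next property compares the laxities (5) with this schedule.

**Property 6.** *Every heavy job has $a\le2b$. Each of its threads $q$ with $\ell_q<D/2$ satisfies*
$$\int_I\big(q-x(t)\big)^+dt\ \le\ 6b\,\ell_q.$$

*Proof.* Interpolate $\gamma$ linearly. By Jensen's inequality, $\gamma(b)\ge E/D$. If $a=1$, then $E/D>\gamma(1/2)$, so $b>1/2$. If $a\ge2$, then $E/D>\gamma(a-1)$, so $b>a-1\ge a/2$.

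By concavity, for $q\le2a$ and every integer $x\ge0$,
$$\gamma(x)\ \le\ \gamma(2a)+\delta_{2a}\,x-\delta_q(q-x)^+.$$
Integrate this over $I$. Using $\int_I\gamma(x)\ge E$ and $S\ge(\gamma(2a)-\gamma(a))D\ge a\delta_{2a}D$, we obtain
$$\delta_q\int_I(q-x)^+\ \le\ S+\delta_{2a}bD\ \le\ S\Big(1+\frac ba\Big).$$
Since $\ell_q<D/2$, we have $\delta_q>0$ and $S/\delta_q\le2a\ell_q$. The integral is therefore at most $2(a+b)\ell_q\le6b\ell_q$. ∎

We derive two bounds from the offline schedule. We write $(J,q)$ for thread $q$ of job $J$.

**Property 7.** *Let $\mathcal Q$ be a set of threads and let $K>0$.*

*(a) Let $U$ be a set of finite measure. Suppose that every $(J,q)\in\mathcal Q$ has $q>b_J/K$, $\ell_q<D_J/2$ and $|U\cap I_J|\ge12K\ell_q$. Then*
$$\sum_{(J,q)\in\mathcal Q}|U\cap I_J|\le2m|U|.$$

*(b) Let $n\ge1$ be an integer. Suppose that every $(J,q)\in\mathcal Q$ has $q\le b_J/K$ and $|T\cap I_J|\ge2^{-n}D_J$. Then*
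$$\sum_{(J,q)\in\mathcal Q}|T\cap I_J|\le\frac{4nm}K\,|T|.$$

*Proof.* (a) For a job $J$ with a thread in $\mathcal Q$, let $q$ be the largest index of such a thread. By Property 6 and $b_J<Kq$,
$$\int_Ux_J\ \ge\ q\,|U\cap I_J|-6b_J\ell_q\ \ge\ \frac q2\,|U\cap I_J|.$$
The job has at most $q$ threads in $\mathcal Q$. Sum over the jobs and use $\sum_Jx_J\le m$.

(b) Partition the jobs into groups $k=1,\dots,n$ such that $2^{-k}\le|T\cap I_J|/D_J\le2^{1-k}$ in group $k$. Apply Property 2 with $Z=2^k$. Up to a null set, the windows of group $k$ lie in a set of measure at most $2^{k+1}|T|$. So $\sum b_JD_J\le2^{k+1}m|T|$ over that group. Each job has at most $b_J/K$ threads in $\mathcal Q$, and each thread contributes at most $2^{1-k}D_J$. The group therefore contributes at most $4m|T|/K$. ∎

Together these bounds cover a whole exponential range of relative laxities at constant cost.

**Property 8.** *Let $\mathcal S_i$ be the set of threads of class $i$. Then $\lambda_{1/(16K_i)}(\mathcal S_i)$ is at most $1184m$ for $i=0$, and at most $14m$ for $1\le i\le s$.*

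*Proof.* Write $K=K_i$ and fix $T$. Consider the threads of $\mathcal S_i$ with $|T\cap I_J|\ge\ell_q/(16K)$.

If $i=0$, they have $|T\cap I_J|\ge2^{-74}D_J$ by (6), and $q\le2a_J\le4b_J$ by Property 6. Property 7(b), with $n=74$ and with $1/4$ in place of $K$, gives the bound $1184m|T|$.

Let $i\ge1$, so that $K\ge256$ and $\ell_q\le K^{-8}D_J$. We split the threads into three sets.

*Case 1: $q\le b_J/K$.* If $i=s$ there are no such threads, because $b_J\le m<K$. If $i<s$, then (6) gives
$$|T\cap I_J|\ge\frac{2^{-K}D_J}{16K}\ge2^{-2K}D_J.$$
By Property 7(b) with $n=2K$, these threads contribute at most $8m|T|$.

*Case 2: $q>b_J/K$ and $|T\cap I_J|\ge12K\ell_q$.* By Property 7(a) with $U=T$, these contribute at most $2m|T|$.

*Case 3: $q>b_J/K$ and $|T\cap I_J|<12K\ell_q$.* Take $U$ from Property 2 with $Z=192K^2$. Since $Z|T\cap I_J|<2304K^3\ell_q\le D_J$, we get
$$|U\cap I_J|\ \ge\ Z|T\cap I_J|\ \ge\ 12K\ell_q.$$
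Property 7(a) gives $Z\sum|T\cap I_J|\le2m|U|\le4Zm|T|$. So these threads contribute at most $4m|T|$.

The three cases sum to $14m|T|$. ∎

**Theorem 3.** *Let $0\le\varepsilon\le1$ and $L=\log^*\min\{m,1/\varepsilon\}$. If a finite set of work-limited jobs is feasible on $m$ cores at frequency $1$, then Algorithm 2 meets all its deadlines at frequency $1+\varepsilon$ on at most $(29L+2400)m$ cores.*

*Proof.* Since $\gamma(x)\le x\gamma(1)$, a light job has $E/\gamma(1)\le\int x_J$. So the light jobs satisfy the hypothesis of Property 4 and meet their deadlines.

Consider a class $i<s$. Suppose that a piece meets $T$ in at least half of the piece's laxity. Then its thread has $|T\cap I_J|\ge\ell_q/(12K_i)$. The pieces of a thread are disjoint subsets of its window. Hence the load $\lambda_{1/2}$ of the pieces of class $i$ is at most $\lambda_{1/(16K_i)}(\mathcal S_i)$. By Property 8 and the laminar part of Property 3, the pools of steps 2 and 3 serve their pieces.

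Step 3 omits no thread. Every thread has $\rho\ge\varepsilon/2$, so by (6) a nonempty class $i\ge1$ has $K_i^8\le2/\varepsilon$. This implies $K_i\le1/\varepsilon$.

For class $s$, let $M=15m$. Then $1/M\ge1/(16K_s)$, so $\lambda_{1/M}(\mathcal S_s)\le14m<M$. By Property 3, these threads are served. By Property 5, every heavy job meets its deadline.

It remains to count the cores. By induction, $K_i\ge8(\operatorname{tow}(i+2)+4)$. Every index $i$ used in step 3 has $K_i\le\min\{m,1/\varepsilon\}\le\operatorname{tow}(L)$, so there are at most $L$ such indices. The total is at most $(13+2369+15+29L)m$. ∎

This completes the proof of Theorem 1.

## VI. Consequences for Processor/Frequency Selection

### A. Sporadic Tasks and Unknown Workloads

Theorem 3 applies to any sporadic system of work-limited tasks, with arbitrary deadlines, whose job sequences are all feasible on $m$ cores. Indeed, a missed deadline would occur after finitely many arrivals.

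If cores may be switched on at runtime, $m$ need not be known. We use the standard doubling method [4]. When a job arrives, find the least $i\ge0$ such that the jobs seen so far are feasible on $2^i$ cores. Send the job to a separate copy of malleable$(2^i,0)$. The values $2^i$ that are used sum to less than $4m$, where $m$ is the offline optimum. With Theorem 2, the optimal competitive ratio for online core minimization of work-limited malleable jobs is therefore $\Theta(\log^*m)$.

### B. Power Overhead

Suppose that $P(f,k)=k\,p(f)$ for some per-core power function $p$. With $\varepsilon=0$, Algorithm 2 dissipates at most $29\log^*m+2400$ times the power of the offline configuration, whatever $p$ is. For power laws we can determine the overhead up to constant factors.

**Theorem 4.** *Let $P(f,k)=kf^\alpha$ with $\alpha\ge2$. Consider the fixed configurations $(f',M)$ on which some deterministic online algorithm schedules every finite set of work-limited jobs that is feasible at $(f,m)$. The infimum of $P(f',M)/P(f,m)$ over these configurations is*
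$$\Theta\big(1+\log^*\min\{m,\alpha\}\big),$$
*with absolute constants.*

*Proof.* Normalize $f=1$. For the upper bound, apply Theorem 3 with $\varepsilon=1/\alpha$ and use $(1+1/\alpha)^\alpha\le e$.

For the lower bound, $m$ sequential jobs with a common window and $E=D$ force both $f'\ge1$ and $Mf'\ge m$. Write $f'=1+\varepsilon$. The power ratio is then at least $(1+\varepsilon)^{\alpha-1}\ge1$.

If $\varepsilon\ge\alpha^{-1/2}$, the ratio is at least $1+(\alpha-1)/\sqrt\alpha\ge\sqrt\alpha$. Otherwise, by Theorem 1, it is at least
$$\frac Mm\ \ge\ \frac{\log^*\min\{m,\sqrt\alpha\}-7}{320}.$$
Since $\log^*\sqrt\alpha\ge\log^*\alpha-1$, the claim follows in both cases. ∎

## VII. Conclusions

For work-limited malleable jobs at a fixed frequency, not knowing the future costs a factor $\Theta(\log^*m)$ in cores in the worst case. Raising the frequency by a factor $1+\varepsilon\le2$ changes this to $\Theta(1+\log^*\min\{m,1/\varepsilon\})$. These results concern growth rates: our constants are large, and the lower bound takes effect only for enormous $m$.

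The lower bound uses many different speedup functions and an unrestricted job sequence. It does not apply to sequential jobs, to jobs that share one speedup function, or to a sporadic task system known in advance. We also leave open a polynomial-time test that selects the number of cores for arbitrary-deadline malleable sporadic tasks without raising the frequency.
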